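\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]

\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large{\bf Coordinate Descent for MCP/SCAD Penalized Least Squares Is Turing Complete: Its Limit and Its Linear Rate Cannot Be Computed}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\vspace{5mm}

\noindent\begin{minipage}{\textwidth}
{\bf Abstract:}
Least squares with the MCP or SCAD penalty is a standard model for sparse recovery, and it is usually fitted by cyclic coordinate descent (CD). Bounded CD sequences are known to converge linearly, with constants that the proof does not supply. We show that no algorithm can supply them. For each penalty we construct one rational design matrix of full column rank on which CD simulates a universal Turing machine. Given a rational response, no algorithm can decide whether CD started at zero selects a given variable, approximate its limit, or bound the number of iterations needed to approach the limit. Random initialization near zero and warm starts do not help. The result is sharp in two respects. The limit is computable under strict complementarity, which our examples violate in only one coordinate. It is also computable under strong convexity, which our MCP examples miss by an arbitrarily small amount. The asymptotic linear rate of CD remains uncomputable even for strongly convex problems, including the Lasso.
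\end{minipage}
\\[5mm]

\hrule

\section{Introduction}
Consider the problem of estimating a sparse vector $x^{\ast}\in\mathbb{R}^{p}$ from
\begin{equation}
b=Ax^{\ast}+\xi,
\end{equation}
where $\xi\in\mathbb{R}^{n}$ is noise and the design matrix $A\in\mathbb{R}^{n\times p}$ has columns $A_{i}$ of unit length. The Lasso \cite{tib} shrinks large coefficients. The SCAD \cite{fanli} and MCP \cite{zhang} penalties were introduced to remove this bias, and they lead to the nonconvex problem
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^{p}}F(x)=\frac12\|Ax-b\|_2^{2}+\sum_{i=1}^{p}\rho_{\lambda,\tau}(x_{i}).
\end{equation}
Each penalty is even and continuous, with $\rho_{\lambda,\tau}(0)=0$. Table \ref{tab} lists its derivative, its maximal concavity $\mu$, and its thresholding operator
$S_{\lambda,\tau}(c)=\arg\min_{t}\{\frac12(t-c)^2+\rho_{\lambda,\tau}(t)\}$, which is odd. We write $t_+=\max\{t,0\}$.

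\begin{table}[ht]
\centering
\caption{The penalties and their thresholding operators.}\label{tab}
\small
\begin{tabular}{llll}
\hline
penalty & $\rho'_{\lambda,\tau}(t)$, $t>0$ & $\mu$ & $S_{\lambda,\tau}(c)$, $c\ge0$\\ \hline
Lasso & $\lambda$ & $0$ & $(c-\lambda)_+$\\[1mm]
SCAD $(\tau>2)$ & $\min\big\{\lambda,\frac{(\lambda\tau-t)_+}{\tau-1}\big\}$ & $\frac1{\tau-1}$ &
$\begin{cases}(c-\lambda)_+ & c\le2\lambda\\ \frac{(\tau-1)c-\lambda\tau}{\tau-2} & 2\lambda<c\le\lambda\tau\\ c & c>\lambda\tau\end{cases}$\\[1mm]
MCP $(\tau>1)$ & $(\lambda-t/\tau)_+$ & $\frac1\tau$ & $\min\big\{\frac{\tau(c-\lambda)_+}{\tau-1},\,c\big\}$\\[1mm] \hline
\end{tabular}
\end{table}

Global minimization of \eqref{model} is NP-hard \cite{chen}. In practice, the MCP or SCAD estimate is the point to which cyclic coordinate descent (CD) converges \cite{breheny,mazumder}. Jiao, Li, Liu and Lu \cite{jiao} used the Kurdyka--{\L}ojasiewicz (KL) method \cite{attouch,lipong} to prove that a CD sequence with an accumulation point $x^\infty$ satisfies
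\begin{equation}\label{linear}
\|x^{k}-x^{\infty}\|\le\eta\,\nu^{k}\qquad\text{for some }\eta>0,\ \nu\in(0,1).
\end{equation}
To obtain an iteration count or a stopping rule from \eqref{linear}, one needs $\eta$ and $\nu$ in terms of the data. Explicit bounds are available for convex quadratics \cite{sunye}, and for a modified pathwise algorithm under sparse eigenvalue conditions \cite{zhao}. The KL argument gives none, because it applies only after the iterates have settled near their unknown limit.

In this paper we prove that this gap cannot be closed. There is one fixed matrix $A$ for which the map $b\mapsto x^{\infty}$ encodes the halting problem (Theorem \ref{main}), and the same holds for warm-started paths (Theorem \ref{warm}). Thus neither the estimate, nor the selected model, nor any valid pair $(\eta,\nu)$ can be computed from the data. The objectives in Theorem \ref{main} are coercive and have just two stationary points; what is undecidable is which one CD chooses. For strongly convex objectives the limit is computable, but the asymptotic rate is not (Theorem \ref{rate}). Theorem \ref{positive} gives the complementary positive result.

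Earlier hardness results for descent methods concern decidable problems. Finding a KKT point of a box-constrained quadratic program is CLS-complete \cite{fghs}; see also \cite{truegd} for gradient descent. Predicting the simplex method or online gradient descent is PSPACE-hard \cite{fs,crw}. The noncomputability results of \cite{bhv} for the Lasso concern data known only approximately, whereas our data are exact rational numbers. General piecewise affine maps and recurrent networks can simulate Turing machines \cite{moore,kcg,ss}, and specially built dynamical systems have noncomputable basins of attraction \cite{graca}. These constructions do not apply to CD, whose couplings $A_i^TA_l$ are symmetric and whose iterates decrease an energy and converge. The closest work we know is on symmetric Hopfield networks, which simulate Turing machines if the network grows with the computation \cite{orponen} or is driven by an external clock \cite{sima}. Our system has fixed size and no external input. It stores the computation in an error $x^k-x^-$ that tends to zero geometrically, and it performs every nonlinear operation with one coordinate that sits at its threshold.

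The paper is organized as follows. Section 2 contains the constructions, the theorems and their proofs. Section 3 concludes.

\section{Computability analysis of CD}

\subsection{Coordinate descent}
Throughout, $\lambda$ and $\tau$ are rational and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and the maximum absolute row sum. Put
\[
E=I-A^{T}A,\qquad v=A^{T}b,\qquad c(x)=v+Ex .
\]
We call $c_i(x)$ the \emph{input} of coordinate $i$. It does not depend on $x_i$, and the minimizer of $F$ in the $i$th coordinate is $S_{\lambda,\tau}(c_i(x))$. This gives the algorithm of \cite{breheny,mazumder,jiao}. One pass over the coordinates is called a \emph{sweep}.

\begin{algorithm}[H]\caption{Coordinate Descent}
\begin{algorithmic}
\State Given $x=x^{0}$ and parameters $\lambda,\tau$
\For{$k=1,2,\dots$}
\State Set $x_i\leftarrow S_{\lambda,\tau}(c_i(x))$ for $i=1,\dots,p$ in turn, and let $x^{k}=x$
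\EndFor
\end{algorithmic}
\end{algorithm}

Multiplying $\lambda$, $b$ and $x^0$ by a positive number multiplies the iterates by that number. In the proofs we therefore take $\lambda=1$ and write $S=S_{1,\tau}$. For the Lasso we put $\tau=1$. The function $S$ is continuous, nondecreasing and piecewise affine, it maps $\mathbb Q$ onto $\mathbb Q$, and
\begin{equation}\label{Sfacts}
S=0\ \text{on }[-1,1],\qquad |S(c)|\le|c|,\qquad |S(c)-c|\le1 .
\end{equation}
It has slope $1$ on $[\tau,\infty)$. Let $\sigma_1$ be its slope just to the right of $1$, and let $\sigma_2=1/(1-\mu)$ be its largest slope. Then $\sigma_1=\sigma_2$ for MCP and the Lasso, and $\sigma_1=1$ for SCAD. Since $F$ is strongly convex in each coordinate, $x$ is stationary if and only if $x=S(c(x))$ coordinatewise.

\begin{Definition}
A stationary point $x$ is \textbf{degenerate} in coordinate $i$ if $c_i(x)$ is a breakpoint of $S$. It is \textbf{nondegenerate}, or strictly complementary, if there is no such $i$.
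\end{Definition}

\begin{Definition}
A \textbf{system} is a rational pair $(E,v)$ in which $E$ is symmetric with zero diagonal and $\|E\|_\infty<1$.
\end{Definition}

Every system comes from rational data $(A,b)$, where $A$ has unit columns and full column rank and depends only on $E$. Indeed, $I-E$ is positive definite, so it is a positive rational combination of matrices $ll^T$ with $l$ rational. Writing each weight as a sum of four rational squares gives $I-E=A^TA$, and we take $b=A(I-E)^{-1}v$.

\begin{Proposition}\label{conv}
Consider MCP or SCAD, and let $A$ have full column rank. Then $F(x^k)$ is nonincreasing, $x^k$ converges to a stationary point $x^\infty$, and \eqref{linear} holds.
\end{Proposition}
\begin{proof}
No update increases $F$, and $F$ is coercive, so there is an accumulation point. Theorem 2.1 of \cite{jiao} then gives \eqref{linear}. The limit is stationary because $S$ is continuous.
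\end{proof}

\subsection{Preliminaries on simulation}
Fix a universal Turing machine $\mathcal U$ with tape alphabet $\{0,1\}$ and blank symbol $0$. For a finite input word $\omega$, let $T(\omega)\in\{1,2,\dots,\infty\}$ be its running time. It is undecidable whether $T(\omega)<\infty$ \cite{minsky}. For convenience, a halted machine stays in its halting state and keeps moving right.

We pass from $\mathcal U$ to CD in four steps. The first is a variant of the classical simulation in \cite{moore,kcg,ss}.

\begin{Proposition}\label{program}
There are a rational $m\times m$ matrix $W$ with zero diagonal and a computable map $\omega\mapsto z(\omega)\in\mathbb Q^m$ with the following property. Start from $z=z(\omega)$ and repeat the round
\[
z_i\leftarrow\Big(\sum_{l}W_{il}z_l\Big)_+,\qquad i=1,\dots,m\ \text{in turn}.
\]
Then $z\in[0,1]^m$ and $z_1=z_2=z_3=1$ at all times. The register $z_m$ is $0$ until round $T(\omega)$, in which it is set to $1$.
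\end{Proposition}
\begin{proof}
The first three updates are $z_1\leftarrow z_3$, $z_2\leftarrow z_1$ and $z_3\leftarrow z_2$. Constants below stand for multiples of $z_1$. Let $o_1,o_2,\dots$ be the symbols to the left of the head, read outwards, and let $o_1',o_2',\dots$ be the symbols from the head rightwards. We store the indicators of the states and the numbers
\[
L=\sum_{i}2o_i3^{-i},\qquad R=\sum_i2o_i'3^{-i}.
\]
Four registers compute $(L-\frac13)_+$, $(L-\frac23)_+$, $(R-\frac13)_+$ and $(R-\frac23)_+$. Then $o_1=3(L-\frac13)_+-3(L-\frac23)_+$ is linear in the registers, and so is $o_1'$.

For each possible value $\pi$ of the triple $(\text{state},o_1,o_1')$, a register computes its indicator $\chi_\pi$, as the positive part of a sum of three indicators minus $2$. Given $\pi$, the next value of $L$ is a rational affine function $f_\pi(L)$, namely $(2o+L)/3$ if the machine writes $o$ and moves right, and $3L-2o_1$ if it moves left. Since $f_\pi\le3$ on $[0,1]$, the register $L_\pi\leftarrow(f_\pi(L)-3+3\chi_\pi)_+$ holds the next value of $L$ if $\chi_\pi=1$, and $0$ otherwise. Registers $R_\pi$ are defined in the same way.

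Finally we set $L\leftarrow\sum_\pi L_\pi$ and $R\leftarrow\sum_\pi R_\pi$, set each state indicator to the sum of the $\chi_\pi$ that lead to that state, and copy the indicator of the halting state into $z_m$. No register reads itself, and one round is one step of $\mathcal U$. The vector $z(\omega)$ holds the three ones and the initial configuration, and is zero elsewhere.
\end{proof}

The second step replaces the $m$ nonlinear registers by a single one with memory. Passing the state of a network through one delay line is an idea from \cite{narx}. Here there is only one nonlinear unit in all, and the delayed terms must have small coefficients. Let $N=4^{m+1}$.

\begin{Proposition}\label{scalar}
Let $0<\kappa<K$ be rational and let $M=2K+1$. For every sufficiently small rational $q>0$ there are rationals $a_2,\dots,a_{N-1}$, with $|a_j|\le Mq$, that have the following property. Given $\omega$ and a rational $\epsilon_0>0$, one can compute nonnegative rationals $u_{2-N},\dots,u_0$, with $u_0=0$, such that whenever $|a_1-K|\le(K-\kappa)/2$, the sequence
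\begin{equation}\label{rec}
u_k=\Big(\sum_{j=1}^{N-1}a_ju_{k-j}\Big)_+,\qquad k\ge1,
\end{equation}
satisfies, with $k_*=(T(\omega)-1)N+4^m\ge T(\omega)$,
\begin{enumerate}[i)]
\item $u_k\le\epsilon_0q^{k+N-1}$ for $2-N\le k\le k_*$;
\item if $T(\omega)<\infty$, then $u_{k_*}>0$ and $u_{k+1}\ge\kappa u_k$ for all $k\ge k_*$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Multiply the last row of $W$ by $\Lambda=2NM/(K-\kappa)>1$, so that $z_m$ is set to $\Lambda$ in round $T(\omega)$. Take $q$ with $q\sum_{i,l}|W_{il}|\le1$ and $q\Lambda\le\kappa$. In particular $q\Lambda\le 1$.

A sum of at most three of the numbers $4,4^2,\dots,4^m$, with repetitions allowed, is less than $N$ and determines its summands. Hence the residues $(4^i-4^l)\bmod N$, $i\ne l$, are distinct nonzero multiples of $4$. Call their set $\mathcal D$. Define $\tilde a_1=a_1/q$ and, for $2\le j<N$,
\[
\tilde a_j=\begin{cases}W_{il}& \text{if } j\equiv4^i-4^l \pmod N,\\ -M/q&\text{if } j\notin\mathcal D,\end{cases}
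\qquad a_j=q^j\tilde a_j .
\]
Then $|\tilde a_j|\le M/q$ and $|a_j|\le Mq$ for $j\geq 2$. With $u_k=\epsilon_0q^{k+N}w_k$, the recurrence becomes $w_k=(\sum_j\tilde a_jw_{k-j})_+$. Set $w_{4^i-N}=z_i(\omega)$, and set the other initial values to zero.

Call a time $k$ \emph{silent} if it is not congruent modulo $N$ to any of $4,\dots,4^m$. We claim that, for $k\le k_*$, $w_k=0$ if $k$ is silent, and $w_k$ is the value given to $z_i$ in round $i'$ if $k=(i'-1)N+4^i$. We use induction on $k$.

If $k\equiv4^i$, the preceding $N-1$ terms consist of zeros and the latest values of the registers $z_l$, $l\neq i$. The value of $z_l$ occurs at lag $(4^i-4^l)\bmod N$. So $w_k=(\sum_lW_{il}z_l)_+$, as required.

If $k$ is silent, the value $1$ occurs at the three distinct lags $j_l=(k-4^l)\bmod N$, $l=1,2,3$. We show that one of them lies outside $\mathcal D\cup\{1\}$. If $4\nmid k$, none lies in $\mathcal D$ and at most one equals $1$. If $4\mid k$, none equals $1$. Suppose that all three lie in $\mathcal D$, so that
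\[
k\equiv4^l+4^{i_l}-4^{h_l},\qquad h_l\ne i_l,\qquad l=1,2,3 .
\]
Since $k$ is silent, $h_l\ne l$. For $l=2,3$, the multisets $\{1,i_1,h_l\}$ and $\{l,i_l,h_1\}$ coincide. As $h_1\notin\{1,i_1\}$, we get $h_1=h_l$, and then $i_1=l$. This cannot hold for both $l=2$ and $l=3$. Since all earlier terms lie in $[0,1]$, we conclude that
\[
\sum_j\tilde a_jw_{k-j}\le\frac{a_1}q+\sum_{i,l}|W_{il}|-\frac Mq\le0 .
\]
This proves the claim. It gives $w_k\le1$ for $k<k_*$, and $w_{k_*}=\Lambda$ if $k_*<\infty$. Hence i) holds.

Suppose now that $w_k>0$ is at least $\Lambda$ times every earlier term, as is the case for $k=k_*$. Then
\[
w_{k+1}\ge\frac{a_1-NM/\Lambda}{q}\,w_k\ge\frac\kappa q\,w_k\ge\Lambda w_k ,
\]
and ii) follows by induction.
\end{proof}

The third step builds the memory from coordinates on which CD acts linearly. Since $E$ is symmetric, every coordinate disturbs the coordinates that it reads. We keep two copies of the stored data and choose the couplings so that these disturbances cancel exactly. Let $d=N-2$.

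\begin{Proposition}\label{delay}
Let $M>0$ and let $\delta\in(0,\frac12]$ be rational. There are a constant $C$ and a rational symmetric $3d\times3d$ matrix $G$, with zero diagonal and $\|G\|\le9\delta$, such that the following holds. For all rationals $t\in(0,1]$ and $h_2,\dots,h_{N-1}$ with $|h_j|\le Mt^2$, there are rational vectors $g,\zeta^1,\dots,\zeta^{N-1}$ of norm at most $Ct$ such that
\begin{enumerate}[i)]
\item $g^T\zeta^j=h_j$ for $2\le j\le N-1$;
\item for any real sequence $(u_k)$, the sweep $y_i\leftarrow(Gy)_i+g_iu_k$, $i=1,\dots,3d$, maps $\sum_{j=1}^{N-1}u_{k-j}\zeta^j$ to $\sum_{j=1}^{N-1}u_{k+1-j}\zeta^j$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Define $Je_i=\delta^2e_{i+1}$ for $i<d$, and $Je_d=0$. Since $\|P^T+PJ\|\ge(1-\delta^2)\|P\|$, the linear equation
\begin{equation}\label{cancel}
\delta(P^T+PJ)=\delta^2I+J^TJ-J
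\end{equation}
has a unique solution $P$. It is rational, and $\|P\|\le3\delta$. Put
\[
U=\delta I-P,\qquad V=J-\delta P^T,\qquad
G=\begin{pmatrix}0&P&U\\P^T&0&V\\U^T&V^T&0\end{pmatrix}.
\]
Then $\|G\|\le3\delta+4\delta+2\delta$. The diagonal blocks vanish, so a sweep updates the three blocks in turn. With $u_k=0$, a sweep from $(y',y'',y'')$ produces the blocks
\[
(P+U)y''=\delta y'',\qquad(\delta P^T+V)y''=Jy'',\qquad(\delta U^T+V^TJ)y''=Jy'',
\]
where the last equality is \eqref{cancel}. For a vector $f\in\mathbb Q^d$ to be chosen, let
\begin{gather*}
\zeta^1=(f,\ te_1,\ te_1),\qquad \zeta^j=t\,(\delta J^{j-2}e_1,\ J^{j-1}e_1,\ J^{j-1}e_1)\quad(j\ge2),\\
g=(f,\ te_1-P^Tf,\ te_1-U^Tf-tV^Te_1).
\end{gather*}
A sweep with $u_k=0$ maps $\zeta^j$ to $\zeta^{j+1}$, and $\zeta^N=0$ because $J^d=0$. A sweep with $u_k=1$ maps $0$ to $\zeta^1$. So ii) holds by linearity. For $j\ge2$,
\[
g^T\zeta^j=t\delta\,f^T(I-J)J^{j-2}e_1+t^2\,e_1^T(2I-V)J^{j-1}e_1 .
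\]
The $d$ vectors $(I-J)J^{j-2}e_1$, $2\le j\le N-1$, form a basis. Hence i) determines a rational $f$, and $\|f\|=O(t)$.
\end{proof}

The fourth step steers CD, in two sweeps, from any point near zero to a prescribed point.

\begin{Proposition}\label{load}
Let $(E,v)$ be a system in $p_0$ variables and let $X\subset\mathbb Q^{p_0}$ be bounded. For every sufficiently small rational $\alpha>0$ and every $\bar x\in X$, one can compute a system $(E',v')$ with $6p_0$ new variables, placed before the old ones, such that
\begin{enumerate}[i)]
\item $E'$ does not depend on $\bar x$, and $\|E'-0\oplus E\|_\infty\le3\alpha$;
\item if $\|x^0\|_\infty\le1$, then for all $k\geq 0$ the old variables after sweep $k+2$ equal the $k$th iterate of CD for $(E,v)$ started at $\bar x$;
\item in that case, after sweep $k\ge3$ the new variables are within $C(\sigma_2\alpha)^{2k}$ of a vector $\ell^*$ that depends only on $(E',v')$, where $C$ is independent of $\bar x$, $x^0$ and $k$;
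\item the stationary points of $(E',v')$ are the pairs $(\ell^*,x)$ with $x$ stationary for $(E,v)$, and they are not degenerate in any new coordinate.
\end{enumerate}
\end{Proposition}
\begin{proof}
Constants in $O(\cdot)$ are independent of $\alpha$, $\bar x$, $x^0$ and $k$. We use \eqref{Sfacts} repeatedly. The iterates for $(E,v)$ started in $X$ are $O(1)$, since they stay in a bounded level set. For each old coordinate $i$, choose rationals $\beta=O(1)$ and $\theta=O(\alpha^{-2})$ with
\[
S\Big(v_i+\sum_{l<i}E_{il}\bar x_l+\beta\Big)=\bar x_i,\qquad \alpha S(\alpha S(\theta))=\beta .
\]
If $\beta=0$ we take $\theta=0$. Otherwise $|\theta|>1/\alpha$. Attach to $x_i$ six variables, updated in the order $\ell_1,\dots,\ell_6$ by
\begin{align*}
\ell_1&\leftarrow S\big(-v_i/\alpha+\alpha(x_i+\ell_3)\big),&\ell_2&\leftarrow S\big(\alpha(x_i+\ell_4+\ell_5)\big),\\
\ell_3&\leftarrow S\big(v_i/\alpha^2+\alpha\ell_1\big),&\ell_4&\leftarrow S(\theta+\alpha\ell_2),\\
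\ell_5&\leftarrow S\big(\alpha(\ell_2+\ell_6)\big),&\ell_6&\leftarrow S(-\theta/\alpha+\alpha\ell_5),
\end{align*}
and add $\alpha(\ell_1+\ell_2)$ to the input of $x_i$. These couplings are symmetric, and i) holds.

The first sweep gives $\alpha\ell_1=-v_i+O(\alpha)$, $\ell_2=0$, $\ell_3=v_i/\alpha^2+O(1)$, $\ell_4=S(\theta)$, $\ell_5=0$ and $\ell_6=S(-\theta/\alpha)$. The input of each old variable then has absolute value at most $\|E\|_\infty+O(\alpha)<1$. So all old variables become $0$.

The second sweep gives $\ell_1=0$, $\alpha\ell_2=\beta$, $\ell_3=S(v_i/\alpha^2)$, $\ell_4=\theta+O(1)$ and $\ell_5=-\theta+O(1)$. By the choice of $\beta$, the old variables become $\bar x$.

Suppose that a later sweep starts with $x_i=O(1)$, $\ell_3=S(v_i/\alpha^2)$, $|\ell_4-\theta|\le C_1$ and $|\ell_5+\theta|\le C_1$. Then $\ell_1$ and $\ell_2$ have inputs $O(\alpha)$ and are set to $0$, so the old variables perform a sweep for $(E,v)$. Also $\ell_3$ is unchanged, $\ell_4$ becomes $S(\theta)$, and $\ell_5$ becomes
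\[
\varphi(\ell_5):=S\big(\alpha S(-\theta/\alpha+\alpha\ell_5)\big).
\]
We have $|\varphi(\ell_5)+\theta|\le1+\alpha+\alpha^2(|\theta|+C_1)\le C_1$ for a suitable $C_1=O(1)$. This proves ii) by induction. The map $\varphi$ is a contraction with constant $(\sigma_2\alpha)^2$, which gives iii).

For iv), let $\hat x$ have old variables $0$ and new variables
\[
(\ell_1,\dots,\ell_6)=(0,\ 0,\ v_i/\alpha^2,\ \theta,\ -\theta,\ -\theta/\alpha-\alpha\theta).
\]
Substitution gives $c(\hat x)-\hat x=O(1)$. A stationary point $x$ has $\|c(x)-x\|_\infty\le1$. Subtracting, we get $(I-E')(x-\hat x)=O(1)$, and so $x-\hat x=O(1)$. Hence the inputs of $\ell_1$ and $\ell_2$ at $x$ are $O(\alpha)$, and $\ell_1=\ell_2=0$. It follows that the old variables are stationary for $(E,v)$ and the new ones equal $\ell^*$. The converse follows from the previous paragraph. For small $\alpha$, each input of $\ell_3,\dots,\ell_6$ is either $0$ or larger than $\tau$ in absolute value, so no new coordinate is degenerate.
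\end{proof}

Last, we combine Propositions \ref{scalar} and \ref{delay} into the \emph{core system}. Fix rationals $r\in(0,1)$ and $\kappa$ with
\[
0<\kappa<K:=\sigma_1\sigma_2r^2 .
\]
Then choose small positive rationals $\delta$, $t$, $\epsilon_0$, in this order. Apply Proposition \ref{scalar} with $q=t^2$, and Proposition \ref{delay} with $h_j=a_j/\sigma_1$. Let $x_\circ=\min\{1,(\tau-1)/2\}$ for MCP, and $x_\circ=3/2$ otherwise. Define $c_\circ$ by $S(c_\circ)=x_\circ$, so that $S$ has slope $\sigma_2$ near $c_\circ$. Put
\begin{equation}\label{core}
\begin{gathered}
E=\begin{pmatrix}0&r&g^T\\r&0&0\\g&0&G\end{pmatrix},\qquad c^-=(1,\ c_\circ,\ \tau+1,\dots,\tau+1),\\
x^-=S(c^-),\qquad v=c^--Ex^- .
\end{gathered}
\end{equation}
The dimension $3d+2$ depends only on $\mathcal U$, so $(E,v)$ is a system when $\delta$ and $t$ are small. Since $c(x^-)=c^-$, the point $x^-$ is stationary. It has $x_1^-=0$ and is degenerate in the first coordinate only.

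Write $x=x^-+(u,s,y)$. Near $x^-$, a sweep reads
\[
u\leftarrow\sigma_1(rs+g^Ty)_+,\qquad s\leftarrow\sigma_2ru,\qquad y_i\leftarrow(Gy)_i+g_iu .
\]
Let $(u_k)$ solve \eqref{rec} with $a_1=K+\sigma_1g^T\zeta^1=K+O(t^2)$. Define the starting point $\bar x(\omega)$ as the right side of
\begin{equation}\label{traj}
x^k=x^-+\Big(u_k,\ \sigma_2ru_k,\ \sum_{j=1}^{N-1}u_{k+1-j}\zeta^j\Big)
\end{equation}
at $k=0$. By Proposition \ref{delay} and induction, there is $\epsilon_1>0$, independent of $\omega$ and $\epsilon_0$, such that the CD iterates from $\bar x(\omega)$ obey \eqref{traj} as long as $u_{2-N},\dots,u_k\le\epsilon_1$. We take $\epsilon_0\le\min\{\frac12,\epsilon_1(1+\sum_j|a_j|)^{-N}\}$. Then \eqref{traj} holds for all $k\le k_*+N$.

\subsection{The limit is not computable}

\begin{Theorem}\label{main}
Consider MCP with $\tau>1$ or SCAD with $\tau>2$, and let $\lambda>0$ and $\varepsilon\in(0,1)$. There are a rational matrix $A$ with unit columns and full column rank, an index $j$, a constant $C$, and a computable map $\omega\mapsto b(\omega)\in\mathbb Q^n$ such that the following hold for every $b=b(\omega)$ and every initial point with $\|x^0\|_\infty\le\lambda$.
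\begin{itemize}
\item[(a)] $|A_i^TA_l|\le\varepsilon$ for all pairs $i<l$ but one. For MCP, the smallest eigenvalue of $A^TA$ is at least $\mu-\varepsilon$.
\item[(b)] $F$ has exactly two stationary points $x^-$ and $x^+$, with $x_j^-=0$ and $x_j^+>\lambda$. The point $x^+$ is the global minimizer and is nondegenerate. The point $x^-$ is degenerate in coordinate $j$ only.
\item[(c)] $\|x^k-x^-\|\le C\varepsilon^k$ for $3\le k\le T(\omega)$.
\item[(d)] $x^\infty=x^+$ if $\mathcal U$ halts on $\omega$, and $x^\infty=x^-$ otherwise.
\end{itemize}
Consequently, for this fixed $A$ and $x^0=0$:
\begin{itemize}
\item[(e)] No algorithm can do any one of the following for all rational $b$: decide whether $x_j^\infty=0$; output a point within $\lambda/2$ of $x^\infty$; output an upper bound on the number of sweeps needed to come within $\lambda/2$ of $x^\infty$; output rationals $\eta$ and $\nu<1$ that satisfy \eqref{linear}.
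\end{itemize}
\end{Theorem}

\begin{proof}
Let $B=c_\circ-x_\circ>0$. For MCP, take $r$ slightly larger than $1-\mu$. For SCAD, take $r<1$ with $\sigma_2r^2>1$ and $r^2B/(1-r^2)>\tau$. In both cases $K>1$, and we put $\kappa=(K+1)/2$. Apply Proposition \ref{load} to the core system \eqref{core} and the points $\bar x(\omega)$. This gives $A$ and $b(\omega)$. Let $j$ be the position of the first core coordinate. By that proposition, with $(\sigma_2\alpha)^2\le\varepsilon$, it suffices to prove (b)--(d) for the core system started at $\bar x(\omega)$.

\begin{enumerate}[(a)]
\item Apart from its two entries equal to $r$, the matrix $I-A^TA$ has norm at most $9\delta+\|g\|+3\alpha$, which can be made less than $\varepsilon/2$. For MCP we may also assume $1-r\ge\mu-\varepsilon/2$.

\item The function $\frac12x_i^2+\rho_{1,\tau}(x_i)$ has derivative $S^{-1}(x_i)$ for $x_i>0$. Hence, for small $(u,s,y)$ with $u\ge0$ and $s=\sigma_2ru$,
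\begin{equation}\label{energy}
F\big(x^-+(u,s,y)\big)-F(x^-)=-\frac{K-1}{2\sigma_1}u^2-u\,g^Ty+\frac12y^T(I-G)y .
\end{equation}
Taking $y=0$ shows that $x^-$ is not a local minimizer. So any global minimizer is a further stationary point.

Let $x=x^-+(u,s,y)$ be stationary. By \eqref{Sfacts}, $\|(I-E)(x-x^-)\|_\infty\le2$, so $x-x^-$ is bounded uniformly in small $\delta$ and $t$. We may therefore assume $\|Gy+gu\|_\infty<1$. Then the last $3d$ inputs exceed $\tau$, and $y=(I-G)^{-1}gu$. Also $x_2=S(c_\circ+ru)$. Thus $u$ determines $x$, and
\begin{equation}\label{fixed}
u=S(c_1),\qquad c_1=1+r(x_2-x_\circ)+\gamma u,
\end{equation}
where $0\le\gamma=g^T(I-G)^{-1}g=O(t^2)$. The solution $u=0$ gives $x^-$.

Suppose $u<0$. Then $c_1<-1$ and $c_1\le u$. If $x_2<0$, then $x_2\ge c_\circ+ru$, and $c_1\ge1+rB+(r^2+\gamma)u>u$, a contradiction. If $x_2\ge0$, then $c_1\ge-\frac12+\gamma c_1$ because $x_\circ\le\frac32$. For $\gamma\le\frac12$ this gives $c_1\ge-1$, again a contradiction.

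Suppose $u>0$. Then $x_2-x_\circ=\min\{\sigma_2ru,\ B+ru\}$.

For SCAD, \eqref{fixed} and \eqref{Sfacts} give $u\ge\min\{\sigma_2r^2u,\ rB+r^2u\}$. Since $\sigma_2r^2>1$, we get $ru\ge r^2B/(1-r^2)>\tau$. So the first two inputs exceed $\tau$, and $u=(1+rB)/(1-r^2-\gamma)>1$.

For MCP, \eqref{fixed} says that $u$ is the minimum of the four affine functions
\[
(K+\sigma_2\gamma)u,\quad \sigma_2\big(rB+(r^2+\gamma)u\big),\quad 1+(\sigma_2r^2+\gamma)u,\quad 1+rB+(r^2+\gamma)u .
\]
The first exceeds $u$. At $r=1-\mu$ and $\gamma=0$ the other three have slopes less than one. Since $B=1-\mu x_\circ$, their fixed points are then
\[
\tau-x_\circ,\qquad\tau,\qquad\tau-\frac{1-\mu}{2-\mu}\,x_\circ .
\]
The first of these is strictly the smallest, and it exceeds $1$. By continuity, for $r$ close to $1-\mu$ and small $\gamma$, equation \eqref{fixed} has exactly one positive solution. It exceeds $1$, and only the second function attains the minimum there. So neither of the first two inputs is a breakpoint.

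In both cases there is exactly one further stationary point $x^+$, and it has the stated properties.

\item This follows from \eqref{traj} and Proposition \ref{scalar} i), with $q\le\varepsilon$.

\item If $T(\omega)=\infty$, use (c). Otherwise let $k=k_*+N-2$. By Proposition \ref{scalar} ii), $0<u_{k_*}<\dots<u_k$. So the last block of \eqref{traj} satisfies $\|y\|=O(t)\,u_k$, and \eqref{energy} gives
\[
F(x^k)-F(x^-)\le\Big(-\frac{K-1}{2\sigma_1}+O(t^2)\Big)u_k^2<0
\]
for small $t$ and $\epsilon_0$, uniformly in $\omega$. By Proposition \ref{conv}, the limit is a stationary point with $F(x^\infty)<F(x^-)$. By (b), it is $x^+$.

\item By (b) and (d), each of the first two tasks decides whether $T(\omega)<\infty$. Next, for $x^0=0$ we have $x_j^0=x_j^1=0$, and $x_j^k=u_{k-2}\le\frac12$ for $2\le k\le T(\omega)$. So if $\mathcal U$ halts on $\omega$, CD needs more than $T(\omega)$ sweeps to come within $\frac12$ of $x^\infty$. A computable bound on this number would also decide the halting problem. A valid pair $(\eta,\nu)$ yields such a bound. \qedhere
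\end{enumerate}
\end{proof}

In particular, every computable stopping rule either fails to stop on some input, or stops on some input at distance more than $\lambda/2$ from the limit. Examples with $n\ll p$ are obtained by appending zero rows to $(A,b)$ and adding unit columns supported on those rows; started at zero, the added coordinates stay zero. Note also that when $T(\omega)=\infty$, the saddle point $x^-$ attracts a whole cube of initial points. The saddle avoidance theorems of \cite{lee,davis} do not cover degenerate points of this kind.

In \cite{breheny,mazumder}, CD is run along a grid $\lambda_1>\lambda_2>\cdots$ with warm starts. We consider the exact version, in which the first stage starts at zero and each later stage starts at the limit of the preceding one.

\begin{Theorem}\label{warm}
Consider MCP or SCAD, and let $\lambda'>\lambda>0$ be rational. There are a rational matrix $A$ with unit columns and full column rank, an index $j$, and a computable map $\omega\mapsto b(\omega)\in\mathbb Q^n$ with the following property. For every finite decreasing grid whose last two values are $\lambda'$ and $\lambda$, the limit of the last stage has $x_j^\infty>\lambda$ if $\mathcal U$ halts on $\omega$, and $x_j^\infty=0$ otherwise.
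\end{Theorem}
\begin{proof}
Let $\lambda=1$ and $\Delta=\frac12\min\{\lambda'-1,1\}$. Use the core system from the previous proof, with $\tau\lambda'+1$ in place of $\tau+1$ in $c^-$. This changes none of the arguments above. We choose $\delta,t,\alpha,\epsilon_0$ small in this order, with $\|G\|_\infty<\frac12(1-\mu)$.

Since $u_0=0$, we have $\bar x(\omega)=x^-+(0,0,\bar y)$ with $\bar y=O(\epsilon_0)$. Along the core trajectory from $\bar x(\omega)$, the coordinate $u$ is bounded uniformly in $\omega$, $\delta$ and $t$, because $F$ does not increase. For small $t$, the updates $y_i\leftarrow(Gy)_i+g_iu$ therefore preserve the bound $\|y\|_\infty\le\Delta/4$.

For each $i\le3d$, let $\beta=\bar y_i-\sum_{l<i}G_{il}\bar y_l$. We may assume $|\beta|<\alpha^2\Delta/4$. Choose $\varsigma\in\{-1,1\}$ and a rational $\theta$ with $\alpha S(\theta)=\beta$ and $1\le\varsigma\theta\le1+|\beta|/\alpha$. Before the core, place two variables $\ell_1,\ell_2$ with inputs
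\[
\theta+\alpha y_i-\alpha\ell_2\qquad\text{and}\qquad\varsigma(1+\Delta)-\alpha\ell_1 ,
\]
and add $\alpha\ell_1$ to the input of the core coordinate $x_{i+2}$. The couplings are symmetric and do not depend on $\omega$.

Consider the stages with parameter at least $\lambda'\ge1+2\Delta$. As long as $u$ and the new variables are zero, we have $0\le x_2\le x_\circ$, since $S_{\lambda,\tau}(c_\circ)$ is nonincreasing in $\lambda$. We also have $\|y\|_\infty\le4(\tau\lambda'+1)$, since $|S_{\lambda,\tau}(c)|\le|c|$ and $\|G\|_\infty\le\frac12$. Hence the inputs of $u$ and of the new variables are less than $1+2\Delta$ in absolute value, and these variables remain zero. The problem in $y$ is then strongly convex. At $\lambda'$ its solution is $y=0$.

The first sweep at $\lambda=1$ now gives $\alpha\ell_1=\beta$, $\ell_2=S(\varsigma(1+\Delta)-\beta)$, $u=0$, $x_2=x_\circ$ and $y=\bar y$. So the core equals $\bar x(\omega)$. At the start of each later sweep we have, by induction, $\Delta/2\le\varsigma\ell_2\le2$ and $|y_i|\le\Delta/4$. Then $\varsigma$ times the input of $\ell_1$ lies in $(0,1)$, and $\ell_1$ is set to $0$. The core thus follows its own trajectory from $\bar x(\omega)$, and the proof of Theorem \ref{main}(d) applies.
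\end{proof}

\subsection{The linear convergence rate is not computable}
If $A^TA-\mu I$ is positive definite, then $F$ is strongly convex and its minimizer is the only possible limit. Even then one cannot compute the asymptotic rate
\[
\nu^\ast=\limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k}.
\]

\begin{Theorem}\label{rate}
Consider MCP, SCAD or the Lasso. Let $r\in(0,1-\mu)$ be rational, let $K=\sigma_1\sigma_2r^2$, and let $0<\varepsilon<\min\{K/2,\,1-\mu-r\}$. There are a rational matrix $A$ with unit columns and $\|A^TA-I\|\le r+\varepsilon$, and a computable map $\omega\mapsto b(\omega)\in\mathbb Q^n$, such that $F$ is strongly convex and, for every $\|x^0\|_\infty\le\lambda$,
\[
\nu^\ast\ge K-\varepsilon\quad\text{if $\mathcal U$ halts on $\omega$},\qquad\nu^\ast\le\varepsilon\quad\text{otherwise}.
\]
\end{Theorem}
\begin{proof}
Use the core system with this $r$ and a rational $\kappa\in(K-\varepsilon,K)$. Extend it by Proposition \ref{load}, with $9\delta+\|g\|+3\alpha\le\varepsilon$. Since $K<1$, we have $\sum_j|a_j|<1$ for small $t$. Hence $u_k\le\epsilon_0$ for all $k$, $u_k\to0$, and \eqref{traj} holds for all $k$. If $T(\omega)=\infty$, then $\nu^\ast\le\max\{q,(\sigma_2\alpha)^2\}\le\varepsilon$ for small $t$ and $\alpha$. Otherwise $u_k\ge\kappa^{k-k_*}u_{k_*}>0$ for $k\ge k_*$, and so $\nu^\ast\ge\kappa$.
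\end{proof}

Small $r$ shows that the rate is uncomputable for designs arbitrarily close to orthonormal. For MCP and the Lasso, $K\to1$ as $r\to1-\mu$. So for a suitable fixed design with a strongly convex objective, no algorithm can distinguish $\nu^\ast\le0.01$ from $\nu^\ast\ge0.99$.

\subsection{When the limit is computable}
The next theorem shows that the degenerate coordinate in Theorem \ref{main}(b) cannot be removed. It also shows that, for MCP, the number $\mu$ in Theorem \ref{main}(a) cannot be increased.

\begin{Theorem}\label{positive}
Consider MCP or SCAD. Let $A$, $b$, $x^0$ be rational, and let $A$ have full column rank.
\begin{itemize}
\item[(a)] If $A^TA-\mu I$ is positive definite, then $x^\infty$ can be computed exactly.
\item[(b)] There is an algorithm that halts and outputs $x^\infty$ whenever $x^\infty$ is nondegenerate.
\item[(c)] For fixed $A$, the responses $b$ for which $F$ has a degenerate stationary point lie in a finite union of affine hyperplanes.
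\end{itemize}
\end{Theorem}
\begin{proof}
\begin{enumerate}[(a)]
\item The stationary point is unique. It is found by solving one rational linear feasibility problem for each assignment of affine pieces of $S$ to the coordinates.

\item Near a nondegenerate stationary point, a sweep is an affine map with rational coefficients. Let $H$ denote its linear part. Suppose that $x^\infty$ is nondegenerate. For large $k$, the differences $x^{k+i+1}-x^{k+i}=H^i(x^{k+1}-x^k)$ tend to zero. So $H$ has spectral radius less than one on their span, which is a rational subspace. Summing the geometric series shows that $x^\infty$ is rational.

The algorithm enumerates all triples $(z,k,l)$ with $z\in\mathbb Q^p$ and integers $k,l\ge1$. It checks whether $z$ is a nondegenerate stationary point. If so, it computes $H$ and a rational $r_z>0$ such that the sweep equals $x\mapsto z+H(x-z)$ for $\|x-z\|<r_z$. It then computes $e=x^k-z$ and the orthogonal projection $\Pi$ onto the $H$-invariant subspace $\operatorname{span}\{e,He,\dots,H^{p-1}e\}$. It outputs $z$ if
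\[
\|H^ie\|<r_z\quad(0\le i<l)\qquad\text{and}\qquad\|H^l\Pi\|_{\mathrm F}<1 ,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. These conditions imply that $\|H^ie\|<r_z$ for all $i$ and that $H^ie\to0$, so $x^\infty=z$. Conversely, they hold for $z=x^\infty$ if first $k$ and then $l$ is taken large.

\item If $x$ is a degenerate stationary point, then $c=c(x)$ lies in one of finitely many coordinate hyperplanes $\{c_i=\text{const}\}$, and $A^Tb=c-ES(c)$. The map $c\mapsto c-ES(c)$ is piecewise affine, so the images of these hyperplanes lie in finitely many affine hyperplanes. The claim follows because $A^T$ is surjective. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}
We have shown that the linear convergence theorem for CD on MCP/SCAD penalized least squares has no effective version. On one fixed design, the limit, the selected variables and the number of iterations needed are all uncomputable. The asymptotic rate is uncomputable even under strong convexity. Any computable guarantee on the distance to the limit therefore needs a further assumption, such as convexity or nondegeneracy.

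These are worst-case results in exact arithmetic, on very large designs and special responses. They do not conflict with bounds for reaching an approximately stationary point, or with statistical guarantees under sparse eigenvalue conditions. We do not know whether the eigenvalue threshold $\mu$ is also sharp for SCAD, or whether the same phenomenon occurs for simultaneous (Jacobi) updates.

\end{document}
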